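\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\e}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{PROJECTION PURSUIT IN VERY LARGE DIMENSION THROUGH NORMAL SCALE MIXTURES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a density on $\R^d$ obtained by multiplying an elliptical density $g$ by a fixed number $k$ of ridge functions. When $g$ is Gaussian, a single smooth factor can escape all low-degree tests at any prescribed polynomial sample size. We show that this obstruction disappears when $g$ is a normal scale mixture whose scales satisfy a M\"untz condition, as those of every Student law do. If $g$ is known, and the logarithms of the factors are uniformly bounded together with $2k+3$ derivatives, a polynomial-time estimator of $f$ is uniformly consistent in $L^1$ from $d^{\max(1,k/2)}$ observations, up to logarithms. If the directions are linearly independent and $g$ has fourth moments, their span is estimated at the rate $\sqrt{d/n}$ for each fixed choice of such non-constant factors. This requires no knowledge of the location, the scatter, the generator, the factors or $k$. For low-degree tests, the exponent $k/2$ is sharp when $k\ge2$, and the M\"untz condition is necessary. The upper bounds rest on a uniqueness theorem for products of ridge functions.
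\end{abstract}

\section{Outline of the article}

Projection pursuit describes a density of many variables through a few one-dimensional projections. It is meant for large dimensions, where the main difficulty is to find these projections. This article shows that the cost of the search depends decisively on the instrumental density.

We first recall the method and the known obstruction. We then present our proposal.

\subsection{The approach of Huber and Touboul}

Friedman, Stuetzle and Schroeder (1984) and Huber (1985) start from a Gaussian density $g^{(0)}=g$ and put $g^{(i)}=g^{(i-1)}f_{a_i}/g^{(i-1)}_{a_i}$, where the subscript $a$ denotes the marginal density along $a$. Touboul (2009) selects $a_i$ by minimising a $\Phi$-divergence, and he allows $g$ to be elliptical. Whenever the recursion reaches $f$ at step $k$, we have
\begin{equation}\label{model}
f(x)=g(x)R(x),\qquad R(x)=\prod_{i=1}^k r_i(a_i^\top x).
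\end{equation}
Touboul calls the $a_i$ the co-vectors of $f$, and their span $E$ its co-support.

His asymptotic study keeps $d$ fixed. His directions are computed by simulated annealing, with no guarantee that the optimum is reached. The question that motivates the method therefore remains: \emph{as $d$ grows, how many observations does a polynomial-time procedure need in order to estimate $E$ and $f$?} Without a constraint on time, $n\gg d$ is enough to estimate $f$. Indeed, for fixed $k$ and uniformly smooth factors, the model has metric entropy $O(d)$ at each fixed accuracy, and the estimator of Yatracos (1985) applies.

\subsection{The Gaussian obstruction}

For Gaussian $g$, estimating $E$ is the non-Gaussian component analysis of Blanchard et al.\ (2006). In the known general guarantees, the power of $d$ depends on the order of the first moment at which $f$ and $g$ differ; see Tan and Vershynin (2018), Goyal and Shetty (2019) and Dudeja and Hsu (2024). This order is unbounded even for $k=1$. Diakonikolas, Kane and Stewart (2017) showed that statistical query algorithms cannot avoid this dependence.

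There is a parallel theory for regression. Damian et al.\ (2024) and Damian, Lee and Bruna (2025) express the complexity of a Gaussian index model through an exponent defined by conditional moments. Joshi et al.\ (2025) and Latourelle-Vigeant and Misiakiewicz (2026) extend this to spherical designs, treating the radius as part of the response. These results leave the exponent to be computed for each class of functions. It is known to drop under a random shift (Cornacchia, Mikulincer and Mossel, 2025) or a generic linear map (Damian, Lee and Bruna, 2025, Proposition 6). We know of no earlier bound for (\ref{model}) in which the power of $d$ is independent of the factors.

\subsection{Proposal}

We take for $g$ the density of $\sigma Z$, where $Z$ is standard normal and $\sigma$ is an independent scale with law $\mu$. We assume
\[
(M):\qquad \sum_{\sigma\in\supp\mu}\frac{\sigma^2}{1+\sigma^4}=\infty .
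\]
This holds whenever the support of $\mu$ has an accumulation point in $(0,\infty)$. For fixed $k$, and under the regularity conditions of Section \ref{hyp}, we prove the following.
\begin{itemize}
\item If the co-vectors are linearly independent and $g$ has fourth moments, a sequence of weighted principal component analyses estimates $E$ at the rate $\sqrt{d/n}$, with every parameter unknown (Theorem \ref{free}).
\item For arbitrary co-vectors and known $g$, the density $f$ is estimated in polynomial time, uniformly over a smoothness class, from $d^{\max(1,k/2)}$ observations up to logarithms (Theorem \ref{dens}).
\item For $k\ge2$, low-degree tests cannot improve the exponent $k/2$. If $(M)$ fails, they have no finite exponent even for $k=1$ (Theorem \ref{lower}).
\end{itemize}

The starting point is that $|X|/\sqrt d$ nearly reveals $\sigma$. To remain hidden, a structure must therefore match Gaussian moments at all scales at once. Two examples show what this does and does not give.

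\begin{example}
Let $k=1$, with $r$ bounded. Suppose that the density proportional to $r(t)e^{-t^2/2\sigma^2}$ has mean $0$ and variance $\sigma^2$ for all $\sigma$ in an interval. By uniqueness of Laplace transforms, the first condition makes $r$ even. The second makes $\sigma^{-1}\int r(t)e^{-t^2/2\sigma^2}dt$ constant. Hence $r$ is constant.
\end{example}

\begin{example}
Let $R(x)=1+\e\,e^{-x_1^2-x_2^2}\operatorname{Re}(x_1+\mathrm ix_2)^L$, with $\e$ small. At every scale, this multiplier preserves all Gaussian moments of order less than $L$. For general functions of two projections, the obstruction thus persists whatever $\mu$ is.
\end{example}

The product structure must therefore be used, and the moment equations are nonlinear in the factors. Theorem \ref{unique} solves them. This theorem and the extremal density of Theorem \ref{lower} are the main new ingredients.

Our algorithms are built from known devices. Radially weighted covariances appear in Tyler et al.\ (2009) and Tan and Vershynin (2018). Conditioning on the directions already found is used by Diakonikolas et al.\ (2025) and by Damian, Lee and Bruna (2025). Tensor unfolding without diagonal terms is used by the latter authors and by Joshi et al.\ (2025).

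Section 2 describes the model and the algorithms, and Section 3 states the results. The proofs are in the appendices. They use no result of Touboul (2009).

\section{The algorithm}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $P_V$ for the orthogonal projection onto $V$.

\subsection{The model}

\subsubsection{Elliptical laws}

By Schoenberg (1938), a family of spherical densities, one in each dimension and stable under marginalisation, has the form
\[
g(x)=\int_0^\infty(2\pi\sigma^2)^{-d/2}e^{-|x|^2/2\sigma^2}\,d\mu(\sigma),
\]
with $\mu$ a probability measure on $(0,\infty)$ that does not depend on $d$. We work with such a family throughout. The Student, Laplace and symmetric generalised hyperbolic laws satisfy $(M)$. The Gaussian law and its finite scale mixtures do not.

Under $g$, we write $X=\sigma Z$. Under the density (\ref{model}), we keep this notation and define the joint law of $(\sigma,Z)$ by $\E_f[\,\cdot\,]=\E_g[R(X)\,\cdot\,]$. The scale $\sigma$ is not observed. Given $(\sigma,P_EX)$, the vector $P_{E^\perp}X$ is $\cN(0,\sigma^2P_{E^\perp})$. A general elliptical instrumental density corresponds to observing $m+\Sigma^{1/2}X$, with $\Sigma$ positive definite.

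\subsubsection{Order of the co-vectors}

The $a_i$ are unit vectors, and $j=\dim E$.

\begin{definition}
The order of $(a_1,\dots,a_k)$ is the smallest $L\ge2$ such that the tensors $a_i^{\otimes(L-1)}$ are linearly independent. Equivalently, there are homogeneous polynomials $\lambda_i$ of degree $L-1$ with $\lambda_i(a_l)={\bf 1}_{i=l}$.
\end{definition}

Linearly independent co-vectors have order $2$. Pairwise non-collinear co-vectors have order at most $\max(2,k)$, since for $k\ge2$ we may take for $\lambda_i$ a product of $k-1$ linear forms. Generic vectors of $E$ have order at most $L$ when $k\le\binom{j+L-2}{L-1}$.

\subsection{Stochastic outline of the algorithms}

We have $n$ independent observations. Both algorithms start from $\hat V=\{0\}$ and add one direction at each step, using fresh observations. At each step we draw a new standard normal vector $\theta=(\theta_0,\theta_1,\theta_2)\in\R\times\R\times\R^d$. We put $\hat Q=I-P_{\hat V}$, and we attach to an observation $x$ the quantities
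\begin{equation}\label{weight}
y=(1+|x|^2/d)^{-1/2},\qquad \Xi=yx,\qquad T=\cos(\theta_0+\theta_1y+\theta_2^\top P_{\hat V}\Xi).
\end{equation}

\paragraph{Algorithm A (every parameter unknown).}
Put $\delta=\sqrt{d/n}$.
\begin{enumerate}
\item Compute the mean $\hat m$ and the covariance matrix $\hat S_0$ of a quarter of the sample. On a second quarter, compute the average $\hat S$ of
\[
(x-\hat m)(x-\hat m)^\top\,{\bf 1}\{(x-\hat m)^\top\hat S_0^{-1}(x-\hat m)\le d/\delta\}.
\]
Replace every remaining observation $x$ with $\hat S^{-1/2}(x-\hat m)$.
\item At step $t\ge1$, use $\lfloor n2^{-t-2}\rfloor$ observations to compute the average $\hat M$ of the $d\times(d+1)$ matrix
\begin{equation}\label{matA}
T\,\big[\;\hat Q\Xi\;,\;\hat Q\{\Xi\Xi^\top-(1-y^2)I\}\hat Q\;\big].
\end{equation}
Stop if the batch is empty or if $\|\hat M\|\le(d/n+1/d)^{1/4}$. Otherwise, add to $\hat V$ a leading left singular vector of $\hat M$.
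\item Return $\hat E=\hat S^{-1/2}\hat V$.
\end{enumerate}

\paragraph{Algorithm B ($m=0$ and $\Sigma=I$; $k$ and $L$ given).}
Split the sample into $2k+1$ equal batches. For each observation, draw an independent variable $\chi$ distributed as $|Z|$ under $g$, and put $\xi=\chi x/|x|$. Let $\cH_\ell$ be the normalised Hermite tensor of order $\ell$ (Appendix \ref{rem}).
\begin{enumerate}
\item At each step and for $1\le \ell\le L$, regard $F_\ell=T\,\hat Q^{\otimes\ell}\cH_\ell(\xi)$ as a $d\times d^{\ell-1}$ matrix. Compute its averages $\hat M_\ell$ and $\hat M'_\ell$ over two batches. Add to $\hat V$ a leading left singular vector, taken in $\hat V^\perp$, of
\[
\hat\Gamma=\sum_{\ell=1}^L\hat M_\ell\,\hat M_\ell'^{\top}.
\]
\item After $k$ steps, build from the last batch a histogram $\hat f_{\hat V}$ of $P_{\hat V}X$, with cubes of side $n^{-1/(2k)}$. With $g_{\hat V}$ the marginal of $g$ on $\hat V$, return the density
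\[
\hat f(x)=g(x)\,\hat f_{\hat V}(P_{\hat V}x)/g_{\hat V}(P_{\hat V}x).
\]
\end{enumerate}
Only this last formula uses $\mu$. For fixed $k$ and $L$, both algorithms use a number of arithmetic operations and spectral decompositions that is polynomial in $n$ and $d$.

\section{Results}

\subsection{Hypotheses on $f$}\label{hyp}

\noindent $(H1)$: The $a_i$ are pairwise non-collinear, and no $r_i$ is almost everywhere constant.

\noindent $(H2)$: Each $r_i$ is measurable, bounded, bounded away from zero on compact sets, and of class $C^{2k+2}$ in a neighbourhood of $0$.

\medskip
For $f\neq g$, $(H1)$ is a normalisation, since collinear factors can be merged and constants absorbed. Hypothesis $(H2)$ requires no smoothness away from the centre of $g$.

A \emph{fixed model} is one in which $\mu$, $k$, the $r_i$ and the products $a_i^\top a_l$ do not depend on $d$. The position of $E$ in $\R^d$ is arbitrary.

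For uniform statements, we let $\cF_k(K)$ be the set of densities (\ref{model}) in which each $\log r_i$ and its first $2k+3$ derivatives are bounded by $K$ in absolute value on $\R$. In this class the $a_i$ are arbitrary, and the factors may be constant.

\subsection{A uniqueness theorem}

The first theorem says that, as long as part of the co-support is missing, a conditional moment of order at most $L$ detects it.

\begin{theorem}\label{unique}
Assume $(M)$, $(H1)$ and $(H2)$, and let the co-vectors have order at most $L$. Let $V$ be a subspace of $E$. Suppose that under $f$, given $(\sigma,P_VX)$, the vector $P_{V^\perp}X$ almost surely has the same moments as $\cN(0,\sigma^2P_{V^\perp})$ up to order $L$. Then $V=E$.
\end{theorem}

When the location and the scatter are unknown, we use the following form.

\begin{corollary}\label{affine}
Assume $(M)$, $(H1)$ and $(H2)$, with linearly independent co-vectors. Let $V\subset E$. Suppose that $\E_f[X\mid\sigma,P_VX]$ is an affine function of $P_VX$ alone, and that $\operatorname{Cov}_f(X\mid\sigma,P_VX)$ is $\sigma^2$ times a constant matrix. Then $V=E$.
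\end{corollary}

\subsection{Estimation of the co-support, with a stopping rule}

The co-support of $m+\Sigma^{1/2}X$ is $\Sigma^{-1/2}E$. We therefore compare $\Sigma^{1/2}\hat E$ with $E$.

\begin{theorem}\label{free}
Consider a fixed model satisfying $(M)$, $(H1)$ and $(H2)$, with linearly independent co-vectors and $\int\sigma^4d\mu<\infty$. Apply Algorithm A to $n$ copies of $m+\Sigma^{1/2}X$, where $m$ and $\Sigma$ are arbitrary. If $d\to\infty$ and $n/d\to\infty$, then $\PP(\dim\hat E=k)\to1$ and
\[
\|P_{\Sigma^{1/2}\hat E}-P_E\|=O_\PP\big(\sqrt{d/n}\big).
\]
\end{theorem}

\begin{remark}
No estimator has a better rate in general. Take $k=1$, with $r$ Lipschitz and bounded below. The relative entropy between the densities with co-vectors $a$ and $b$ is then at most $C|a-b|^2$. Fano's inequality, applied in a spherical cap of radius $c\sqrt{d/n}$, gives a lower bound of order $\sqrt{d/n}$.
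\end{remark}

\subsection{Estimation of $f$}

We now allow the co-vectors to be linearly dependent.

\begin{theorem}\label{dens}
Assume $(M)$, $m=0$ and $\Sigma=I$. Fix $k$, $K$ and $L\ge2$. Let $d\to\infty$, with
\[
n/d\to\infty\ \text{ if }L=2,\qquad n/(d^{L/2}\log^2d)\to\infty\ \text{ if }L\ge3.
\]
Algorithm B has the following properties.

\noindent 1/ In a fixed model satisfying $(H1)$ and $(H2)$, with order at most $L$, the space obtained after $j$ steps satisfies $\|P_{\hat V}-P_E\|\to0$ in probability.

\noindent 2/ If $L=\max(2,k)$, then
\[
\sup_{f\in\cF_k(K)}\E\int|\hat f-f|\longrightarrow0.
\]

\noindent 3/ For any $L\ge2$, the same convergence holds over those $f\in\cF_k(K)$ for which the matrix $((a_i^\top a_l)^{L-1})_{i,l}$ has smallest eigenvalue at least $1/K$.
\end{theorem}

In particular, $n\gg d$ suffices uniformly for any two factors, and for any fixed number of factors with well-conditioned, linearly independent directions.

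\subsection{Sharpness of the exponent and of $(M)$}

A statistic has \emph{degree $D$} if it is a sum of square-integrable functions, each involving at most $D$ observations. This is the samplewise degree of Brennan et al.\ (2021). It covers $U$-statistics of order $D$. It also covers polynomials of degree $D$ computed after any transformation of the individual observations.

Let $\PP_0$ be the law of $n$ observations from $g$. Let $\PP_1$ be the law of $n$ observations from $f$, all rotated by the same uniformly random rotation. We say that a fixed model is \emph{hidden up to $d^{L/2}$} if, for every $\e>0$ and $n\le d^{L/2-\e}$,
\[
\sup_W\frac{|\E_1W-\E_0W|}{(\operatorname{Var}_0W)^{1/2}}\longrightarrow0\qquad(d\to\infty),
\]
where $W$ ranges over the non-constant statistics of degree at most $d^{\e/L}$.

\begin{theorem}\label{lower}
Let $K>0$.

\noindent 1/ For every $\mu$ and every $k\ge2$, there is a fixed model $f\neq g$ in $\cF_k(K)$, with analytic factors and $\dim E=2$, that is hidden up to $d^{k/2}$.

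\noindent 2/ If $(M)$ fails, then for every $L\ge2$ there is a fixed model $f\ne g$ in $\cF_1(K)$ that is hidden up to $d^{L/2}$.
\end{theorem}

In a fixed model, $\int|f-g|$ does not depend on $d$. A uniformly consistent estimator of $f$ would therefore distinguish $\PP_1$ from $\PP_0$.

\paragraph{Limits of the results.}
Theorem \ref{lower} concerns a restricted class of tests. Such bounds are the usual evidence for computational hardness (Kunisky, Wein and Bandeira, 2019), but they do not rule out every polynomial-time algorithm. In the upper bounds $k$ is fixed, and the constants come from compactness. They may be very large, since inverting a Laplace transform is ill-conditioned. We estimate $E$ and $f$, and not the individual factors. We do not know whether the smoothness at the origin in $(H2)$ can be removed.

\section*{Conclusion}

With a Gaussian instrumental density, the power of $d$ required by low-degree methods depends on the ridge functions and is unbounded. Under $(M)$, and for regular factors, it is bounded in terms of the geometry of the co-vectors alone. It is at most $\max(1,k/2)$, and a linear sample size suffices for linearly independent directions. Elliptical instrumental densities were introduced to enlarge the model, and they turn out also to make it tractable in very large dimension.

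\appendix

\section{Reminders}\label{rem}

Below, $c$ and $C$ are positive constants that do not depend on $d$ or $n$. We often use the bound $\E_f|\cdot|\le C\,\E_g|\cdot|$.

\medskip\noindent
(R1) Let $A_1,\dots,A_n$ be i.i.d.\ matrices with at most $d+1$ rows and columns. Suppose that $\E|u^\top A_1v|^p\le p!\,C^pb^{p-2}$ for all unit vectors $u,v$ and all integers $p\ge2$. Then
\[
\Big\|\frac1n\sum A_i-\E A_1\Big\|=O_\PP\big(\sqrt{d/n}+bd/n\big).
\]
This is Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10) with a union bound over $1/4$-nets (Vershynin, 2018, Section 4.4).

\medskip\noindent
(R2) (Tropp, 2016.) Let the $A_i$ be independent centred $d_1\times d_2$ matrices, and let $v$ be the larger of $\|\sum\E A_iA_i^\top\|$ and $\|\sum\E A_i^\top A_i\|$. Then
\[
\Big(\E\big\|\textstyle\sum A_i\big\|^2\Big)^{1/2}\le C\log(d_1+d_2)\Big\{\sqrt v+\big(\E\max_i\|A_i\|^2\big)^{1/2}\Big\}.
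\]

\medskip\noindent
(R3) Let $\phi$ be the standard normal density, and $\cH_\ell=(-1)^\ell\nabla^\ell\phi/(\sqrt{\ell!}\,\phi)$. For $Z$ standard normal and any tensor $B$, we have $\E\langle\cH_\ell(Z),B\rangle^2\le|B|^2$. By duality, $|\E[Y\cH_\ell(Z)]|^2\le\E Y^2$ for every random variable $Y$. For a vector-valued polynomial in $Z$ of degree $\ell$, the $L^6$ norm is at most $C_\ell$ times the $L^2$ norm. This follows from Janson (1997, Theorem 5.10) and Minkowski's inequality.

\medskip
The next lemma is the classical argument behind the M\"untz--Sz\'asz theorem.

\begin{lemma}\label{muntz}
Assume $(M)$. Let $F(z)=\sum_qz^q\int G_q(x)e^{-z|x|^2}dx$ be a finite sum over integers $q\ge0$, where the $G_q$ have polynomial growth. If $F(1/(2\sigma^2))=0$ for $\mu$-almost every $\sigma$, then $F=0$ on $\{\operatorname{Re}z>0\}$.
\end{lemma}

\begin{proof}
The function $F$ is holomorphic, with $|F(z)|\le C(1+|z|)^N(1+(\operatorname{Re}z)^{-N})$ for some $N$. By continuity it vanishes at $z=1/(2\sigma^2)$ for every $\sigma\in\supp\mu$. If these zeros accumulate in $(0,\infty)$, we are done.

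Otherwise, $(M)$ shows that they satisfy $\sum_{z\ge1}1/z=\infty$ or $\sum_{z\le1}z=\infty$. Both $z^{-N}F(z)$ and $z^{-2N}F(1/z)$ are bounded on $\{\operatorname{Re}z>1/2\}$. The zeros of one of them violate the Blaschke condition, so $F=0$.
\end{proof}

\section{Study of the sample}

In a fixed model with second moments, the mean $m_f$ of $X$ lies in $E$. Its covariance is $S=S_E\oplus\tau^2I_{E^\perp}$, where $\tau^2=\E_f\sigma^2$. The positive definite block $S_E$ does not depend on $d$.

\begin{lemma}\label{white}
Under the assumptions of Theorem \ref{free}, with $m=0$ and $\Sigma=I$, we have $|\hat m-m_f|+\|\hat S-S\|=O_\PP(\delta)$.
\end{lemma}

\begin{proof}
First, $\E|\hat m-m_f|^2\le Cd/n$. Next, let $|b|\le C$, and let $\mathcal A$ be an event determined by $(\sigma,Z)$ on which $\sigma^2\le C/\delta$. Since $\E\sigma^4<\infty$, (R1) applies with parameter $1/\delta$. It gives:
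\begin{equation}\label{trunc}
\text{the average of }(X-b)(X-b)^\top{\bf 1}_{\mathcal A}\text{ is within }O_\PP(\delta)\text{ of its expectation.}
\end{equation}
Take $b=m_f$ and $\mathcal A=\{\sigma^2\le1/\delta\}$. The expectation is then $S+O(\delta)$, so $\hat S_0\succeq S-o_\PP(1)I$. By Chebyshev's inequality, $\operatorname{tr}\hat S_0\le Cd$ with probability tending to one. With such probability, therefore,
\[
|\hat m|\le C,\qquad c\,\Pi\preceq\hat S_0^{-1}\preceq C I,
\]
where $\Pi$ is an orthogonal projection of rank at least $d/2$.

We condition on the first quarter of the sample, and put $Y=X-\hat m$ and $\varrho=Y^\top\hat S_0^{-1}Y/d$. For a unit vector $u$,
\[
\E_f[(u^\top Y)^2{\bf 1}_{\varrho>1/\delta}]\le\delta\,\E_f[(u^\top Y)^2\varrho]\le C\delta.
\]
The conditional expectation of $\hat S$ is thus $S+O_\PP(\delta)$.

Split $\hat S$ according to the event $\mathcal G=\{|\Pi Z|^2\ge d/4\}$. On $\mathcal G\cap\{\varrho\le1/\delta\}$ we have $\sigma^2\le C/\delta$, so (\ref{trunc}) applies to the first part. The second part deviates from its expectation, in mean squared Euclidean norm, by at most
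\[
Cn^{-1}\E_g[|Y|^4{\bf 1}_{\mathcal G^c}]\le Cn^{-1}d^2e^{-cd}\le C\delta^2.\qedhere
\]
\end{proof}

The next lemma shows that one random weight per step is enough.

\begin{lemma}\label{random}
Let $(y^\circ,\Xi^\circ)$ be a sub-Gaussian vector in $\R\times E$. For each subspace $V\subset E$, let $J_V$ be a finite-dimensional random vector that depends continuously on $V$ in $L^2$. Put
\[
M^\circ(V,\theta)=\E[\cos(\theta_0+\theta_1y^\circ+\theta_2^\top P_V\Xi^\circ)J_V].
\]
Suppose that, for each $V\neq E$, $\E[J_V\mid y^\circ,P_V\Xi^\circ]$ is not almost surely zero. Then, for standard normal $\theta$,
\[
\lim_{\eta\to0}\ \sup_{V\ne E}\PP(|M^\circ(V,\theta)|\le\eta)=0.
\]
\end{lemma}

\begin{proof}
For $V\ne E$, the function $M^\circ(V,\cdot)$ is real analytic. By uniqueness of Fourier transforms it is not identically zero, so it is non-zero almost everywhere. The proper subspaces of $E$ form a compact set. If $V_q\to V$ and $\eta_q\to0$, then $|M^\circ(V_q,\theta)|>\eta_q$ eventually, for almost every $\theta$. Dominated convergence concludes the proof.
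\end{proof}

\begin{lemma}\label{tensor}
Suppose $R\le C$, and let $n$ be as in Theorem \ref{dens}. At a step of Algorithm B, let $M_\ell$ be the expectation of $F_\ell$ given $\hat V$ and $\theta$. Then $\|\hat\Gamma-\sum_\ell M_\ell M_\ell^\top\|=o_\PP(1)$.
\end{lemma}

\begin{proof}
Fix $\ell$, and put $N=\hat M_\ell-M_\ell$ and $N'=\hat M'_\ell-M_\ell$. Under $g$, the vector $\xi$ is standard normal. By (R3), $|M_\ell|\le C$ and $\E_f\langle F_\ell,B\rangle^2\le C|B|^2$. For $\ell\le2$, (R1) gives $\|N\|+\|N'\|=O_\PP(\delta)$, which is enough.

Let $\ell\ge3$, so that $d\le n^{2/3}$ eventually. Let $B$ be a fixed matrix with $d^{\ell-1}$ rows and at most as many columns. For unit vectors $u$ and $v$, (R3) gives
\[
\E_f|u^\top F_\ell B|^2\le C|B|^2,\qquad\E_f|F_\ell Bv|^2\le Cd\|B\|^2,\qquad(\E_f|F_\ell B|^6)^{1/6}\le C\sqrt d\,|B|.
\]
Apply (R2) to $NB$. The term containing the maximum is at most $Cn^{1/6-1}\sqrt d\,|B|\le C|B|/\sqrt n$. Hence
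\begin{equation}\label{NB}
\|NB\|=O_\PP\Big(\frac{\log d}{\sqrt n}\,\big(|B|+\sqrt d\,\|B\|\big)\Big),
\end{equation}
and the same holds for $N'$.

With $B=M_\ell^\top$, this shows that $NM_\ell^\top$ and $N'M_\ell^\top$ are $o_\PP(1)$. With $B=I$, it gives $\|N'\|=O_\PP(n^{-1/2}d^{(\ell-1)/2}\log d)$. Moreover, $\E|N'|^2\le Cd^\ell/n$. Since $N'$ is independent of $N$, we may take $B=N'^\top$ in (\ref{NB}). We obtain $\|NN'^\top\|=O_\PP(n^{-1}d^{\ell/2}\log^2d)=o_\PP(1)$.
\end{proof}

\section{Proofs}

\subsection*{Proof of Theorem \ref{unique}}

Given $(\sigma,P_EX)$, the coordinates outside $E$ are Gaussian. The hypothesis therefore does not depend on the ambient dimension, and we take $d=2k+1$. We may also take $L$ equal to the order, so that $L\le k+1$.

Write $x=(w,x')\in V\times V^\perp$. A homogeneous polynomial is \emph{admissible} if each of its monomials has degree between $1$ and $L$ in $x'$. A locally bounded function $G$ is \emph{null} if
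\begin{equation}\label{null}
\int G(x)\,p(-\partial)[\psi(|x|^2)]\,dx=0
\end{equation}
for all admissible $p$ and all $\psi\in C_c^\infty(\R)$. Constants are null. Let $\mathcal I=\{i:a_i\notin V\}$. We assume that $\mathcal I$ is not empty and derive a contradiction.

\medskip\noindent
\emph{Step 1: $\gamma(w)R(x)$ is null for every locally bounded measurable $\gamma$.}
The test functions have compact support, so we may take $\gamma$ bounded. Let $p=w^\alpha x'^\beta$ with $1\le|\beta|\le L$, and let $z=1/(2\sigma^2)$. Then $p(-\partial)e^{-z|x|^2}$ is the product of $e^{-z|x|^2}$, a polynomial in $w$, and the Hermite polynomial of index $\beta$ in $x'/\sigma$. By hypothesis, the last factor has conditional mean zero.

The law of $\sigma$ under $f$ is equivalent to $\mu$. Hence
\[
\int\gamma(w)R(x)\,p(-\partial)e^{-z|x|^2}dx=0
\]
for $\mu$-almost every $\sigma$. By Lemma \ref{muntz}, this holds whenever $\operatorname{Re}z>0$. Every $\psi\in C_c^\infty(\R)$ can be written as $\psi(t)=\int b(\omega)e^{-(1+\mathrm i\omega)t}d\omega$, with $b$ a Schwartz function. Fubini's theorem gives (\ref{null}).

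The factors with $i\notin \mathcal I$ are functions of $w$ with locally bounded inverses. The conclusion of this step therefore also holds for $R_{\mathcal I}=\prod_{i\in\mathcal I}r_i(a_i^\top x)$.

\medskip\noindent
\emph{Step 2: removal of the Taylor polynomials.}
Let $h_i$ be the Taylor polynomial of degree $L$ of $\log r_i$ at $0$. Decompose
\[
\Psi(x)=\sum_{i\in\mathcal I}h_i(a_i^\top x)=\Psi_0+\dots+\Psi_L
\]
into homogeneous parts. We claim that $\Psi$ depends only on $w$.

Suppose this is known for $\Psi_0,\dots,\Psi_{q-1}$, with $1\le q\le L$. By Step 1, the function
\[
G=R_{\mathcal I}\,e^{-\Psi_0-\dots-\Psi_{q-1}}=1+\Psi_q+O(|x|^{q+1})
\]
is null. Every monomial $p$ of degree $q$ that involves $x'$ is admissible. Integrate by parts in (\ref{null}), and let the radial test function concentrate at $0$. This gives $p(\partial)G(0)=0$, so $p$ does not occur in $\Psi_q$. The claim follows by induction.

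For $i\in\mathcal I$, put $u_i=r_ie^{-h_i}-1$. This function vanishes at $0$ together with its first $L$ derivatives. By the claim and Step 1, the function
\begin{equation}\label{expand}
R_{\mathcal I}\,e^{-\Psi}=\prod_{i\in\mathcal I}\{1+u_i(a_i^\top x)\}=1+\sum_{i\in\mathcal I}u_i(a_i^\top x)+N(x)
\end{equation}
is null. Here $N$ is the sum of the products of at least two distinct $u_i(a_i^\top x)$. We shall prove that every $u_i$ is zero.

\medskip\noindent
\emph{Step 3: separation of the factors.}
For an admissible $p$ of degree $q$, and $t\ge0$, put
\[
v_p(t)=\sum_{l\in\mathcal I}p(a_l)\{u_l(t)+(-1)^qu_l(-t)\}.
\]
There is a finite set $\mathcal P$ of admissible polynomials, of degrees at most $L+1$, such that
\begin{equation}\label{span}
\text{each }u_i(\pm t)\text{ is a fixed linear combination of the }v_p(t),\ p\in\mathcal P.
\end{equation}
To see this, write $a_i=(b_i,a_i')\in V\times V^\perp$, where $a_i'\neq0$. Recall that $\lambda_i$ has degree $L-1$ and satisfies $\lambda_i(a_l)={\bf 1}_{i=l}$. We use three kinds of admissible polynomials.
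\begin{itemize}
\item The polynomial $\lambda_i(x)\,(a_i'^\top x')$ isolates $u_i(t)+(-1)^Lu_i(-t)$.
\item If $b_i\ne0$, the polynomial $\lambda_i(x)\,(a_i'^\top x')(b_i^\top w)$ isolates $u_i(t)-(-1)^Lu_i(-t)$.
\item If $b_i=0$, the polynomial $\lambda_i(x)-\lambda_i(P_Vx)$ takes the value ${\bf 1}_{i=l}$ at every $a_l$ with $b_l=0$. It therefore yields $u_i(t)-(-1)^Lu_i(-t)$, up to terms isolated in the previous case.
\end{itemize}
This proves (\ref{span}).

We now derive an equation for $v_p$. Let $\zeta\in C_c^\infty(0,\infty)$, and define $\eta\in C_c^\infty(0,\infty)$ by $\eta(t^2)=\zeta(t)$. Integrating over two coordinates at a time gives
\[
\int_{\R^{2k}}\eta^{(k)}(t^2+|\bar x|^2)\,d\bar x=(-\pi)^k\eta(t^2).
\]
When we integrate against $u_l(a_l^\top x)$, the derivatives orthogonal to $a_l$ contribute nothing. So $p(-\partial)$ acts as $p(a_l)(-d/dt)^q$. Applying (\ref{null}) to (\ref{expand}) with $\psi=\eta^{(k)}$, we get
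\begin{equation}\label{key}
(-1)^q(-\pi)^k\int_0^\infty v_p(t)\,\zeta^{(q)}(t)\,dt=-\int N(x)\,p(-\partial)[\eta^{(k)}(|x|^2)]\,dx.
\end{equation}
If $\zeta$ is supported in $(0,\rho)$, the right-hand side involves $N$ only on the ball of radius $\rho$.

\medskip\noindent
\emph{Step 4: the $u_i$ vanish near $0$.}
Let $s=2k+2$, and let $\rho$ be so small that the $u_i$ are $C^s$ on $[-\rho,\rho]$. For a function of one or several variables, put
\[
[G]_\rho=\max_{0\le\nu\le s}\ \rho^\nu\sup_{|x|\le\rho}|\nabla^\nu G(x)|.
\]
Let $A=\max_i\sup_{|t|\le\rho}|u_i(t)|$ and $B=\max_i[u_i]_\rho$. Since $u_i(0)=0$, we have $A\le B=O(\rho)$, and we may assume $B\le1$. The constants in this step do not depend on $\rho$.

Let $p\in\mathcal P$ have degree $q$, and let $\bar N(t)$ be the mean of $p(\partial)N$ on the sphere of radius $t$. For $\zeta$ supported in $(0,\rho)$, the right-hand side of (\ref{key}) is a constant multiple of
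\[
\int_0^\rho \bar N(t)\,t^{2k}\Big(\frac1{2t}\frac d{dt}\Big)^k\zeta(t)\,dt.
\]
Integrating by parts $k$ times, we find constants $c_\nu$ such that
\[
v_p^{(q)}(t)=\sum_{\nu=0}^kc_\nu\,t^\nu\bar N^{(\nu)}(t),\qquad0<t<\rho.
\]
Since $q+k\le s$, this gives $|v_p^{(q)}|\le C\rho^{-q}[N]_\rho$. Since $q-1\le L$, the derivatives of $v_p$ of order less than $q$ vanish at $0$. Integrating $q$ times and using (\ref{span}), we obtain
\begin{equation}\label{loss}
A\le C[N]_\rho.
\end{equation}

This estimate loses $s$ derivatives, and the product form of $N$ makes up for the loss. The Landau--Kolmogorov inequality on an interval gives
\[
\rho^\nu\sup_{|t|\le\rho}|u_i^{(\nu)}(t)|\le CA^{1-\nu/s}B^{\nu/s},\qquad 0\le\nu\le s.
\]
Consider a product of $\ell\ge2$ of the functions $u_i(a_i^\top x)$. By Leibniz's rule, $\rho^\nu$ times any of its derivatives of order $\nu\le s$ is at most
\[
CA^{\ell-\nu/s}B^{\nu/s}\le CA^{\ell-1}B\le CAB.
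\]
Hence (\ref{loss}) gives $A\le CAB$. As $B=O(\rho)$, we have $A=0$ for small $\rho$.

\medskip\noindent
\emph{Step 5: the $u_i$ vanish almost everywhere.}
Let $\rho_0>0$ be the supremum of the $\rho$ such that all the $u_i$ vanish almost everywhere on $(-\rho,\rho)$. Suppose that $\rho_0$ is finite. By $(H1)$, there is $\vartheta\in[0,1)$ such that $|a_i^\top a_l|\le\vartheta$ for $i\ne l$.

If $|a_i^\top x|$ and $|a_l^\top x|$ are both at least $\rho_0$, with $i\neq l$, then $2\rho_0\le\sqrt{2+2\vartheta}\,|x|$. Therefore $N=0$ almost everywhere on the ball of radius
\[
\rho_1=\rho_0\sqrt{2/(1+\vartheta)}>\rho_0.
\]
By (\ref{key}), $v_p^{(q)}=0$ on $(0,\rho_1)$ in the sense of distributions. So $v_p$ agrees almost everywhere on this interval with a polynomial. It vanishes on $(0,\rho_0)$, so the polynomial is zero. By (\ref{span}), this contradicts the definition of $\rho_0$.

\medskip\noindent
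\emph{Step 6: conclusion.}
We now have $r_i=e^{h_i}$ almost everywhere, for each $i\in\mathcal I$. By $(H1)$ and $(H2)$, each $h_i$ is a non-constant polynomial that is bounded above. It therefore tends to $-\infty$ at $\pm\infty$.

Fix $i\in\mathcal I$. Along $x=(0,ta_i')$, every term of $\Psi$ is bounded above, and the $i$th term tends to $-\infty$. But $\Psi$ is constant on this line, by Step 2. This is a contradiction. Hence $\mathcal I$ is empty and $V=E$.\hfill$\Box$

\subsection*{Proof of Corollary \ref{affine}}

Write $X=(w,x')$ and $Z=(Z_V,Z')$. Let $b+Bw$ be the conditional mean of $x'$, and $\sigma^2\Lambda$ its conditional covariance. Put $Y_\sigma=\sigma Z'-b-\sigma BZ_V$. For bounded $\gamma$ and standard normal $Z$,
\[
\E[\gamma(\sigma Z_V)\,Y_\sigma\,R(\sigma Z)]=0,\qquad\E[(Y_\sigma Y_\sigma^\top-\sigma^2\Lambda)R(\sigma Z)]=0.
\]
These identities hold for $\mu$-almost every $\sigma$, and hence for all $\sigma>0$ by Lemma \ref{muntz}.

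We let $\sigma\to0$, recalling that $R$ is bounded, and continuous and positive at $0$. The first identity with $\gamma=1$ gives $b=0$. With $\gamma(w)=\operatorname{sign}(u^\top w)$, after division by $\sigma$, it gives $Bu=0$ for every $u\in V$. The second identity, divided by $\sigma^2$, then gives $\Lambda=I$. Theorem \ref{unique} now applies with $L=2$.\hfill$\Box$

\subsection*{Proof of Theorem \ref{free}}

The estimators $\hat m$ and $\hat S$ are affine equivariant. An affine change of the data thus rotates the whitened observations by a matrix that depends only on the first half of the sample. The remaining steps are rotation equivariant in law. We may therefore assume $m=0$ and $\Sigma=I$.

Put $X^*=S^{-1/2}(X-m_f)$. The eigenvalues of $S$ lie in $[c,C]$. By Lemma \ref{white}, a whitened observation is therefore $AX^*+b$, where
\[
\epsilon:=\|A-I\|+|b|=O_\PP(\delta).
\]
We work on the event $\epsilon\le1/4$.

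We prove by induction that each of the first $k$ steps adds a unit vector at distance $O_\PP(\delta)$ from $E$. These vectors are orthogonal. At the current step, the induction hypothesis thus gives $\|P_{\hat V}-P_V\|=O_\PP(\delta)$, where $V=P_E\hat V$. Expectations below are conditional on the previous steps and on $\theta$.

\medskip\noindent
\emph{Concentration.}
We can write $AX^*+b=\sigma A'Z+b'$, where $|b'|\le C$ and the singular values of $A'$ lie in $[c,C]$. Hence $y^{-2}\ge c(1+\sigma^2|Z|^2/d)$. For every unit vector $u$,
\[
|u^\top\Xi|\le C\big(1+\sqrt d\,|u^\top A'Z|/|Z|\big).
\]
So $\Xi$ is uniformly sub-Gaussian. By (R1), $\hat M$ is within $O_\PP(\delta)$ of its expectation.

\medskip\noindent
\emph{Perturbation.}
Let $y^*$, $\Xi^*$ and $T^*$ be given by (\ref{weight}) with $X^*$ and $V$. Let $M^*$ be the corresponding expectation of (\ref{matA}). We have $|y/y^*-1|\le C\epsilon$ and $\Xi=(y/y^*)(A\Xi^*+y^*b)$. Consequently, $u^\top(\Xi-\Xi^*)$ has $L^2$ norm at most $C\epsilon|u|$. The $L^2$ norm of $T-T^*$ is then at most
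\[
C\big\{\epsilon|\theta_1|+\epsilon|P_{\hat V}\theta_2|+|(P_{\hat V}-P_V)\theta_2|\big\}.
\]
This is $O_\PP(\delta)$, because the projections have bounded rank and are independent of $\theta$. Applying H\"older's inequality to the bilinear form of (\ref{matA}), we obtain
\begin{equation}\label{pert}
\|\hat M-M^*\|=O_\PP(\delta).
\end{equation}

\medskip\noindent
\emph{Limit.}
Put $y^\circ=(1+\sigma^2/\tau^2)^{-1/2}$ and $\Xi^\circ=y^\circ X^*$, and define $M^\circ$ from these as $M^*$ was defined. We have
\[
|y^\circ/y^*-1|\le\big|\,|Z|/\sqrt d-1\big|+C(1+|P_EZ|)/\sqrt d.
\]
The right-hand side has $L^4$ norm $O(d^{-1/2})$. The argument used for (\ref{pert}) gives $\|M^*-M^\circ\|=O_\PP(d^{-1/2})$.

Given $(\sigma,P_EX)$, the vector $P_{E^\perp}\Xi^\circ$ is centred, with covariance $(1-(y^\circ)^2)P_{E^\perp}$. All blocks of $M^\circ$ that involve $E^\perp$ therefore vanish, and the remaining block does not depend on $d$. In particular, $M^\circ=0$ if $V=E$.

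Let $V\ne E$, and put $Q=I-P_V$. The following identities cannot both hold almost surely:
\[
\E_f[QX^*\mid\sigma,P_VX^*]=0,\qquad\E_f[QX^*X^{*\top}Q\mid\sigma,P_VX^*]=\sigma^2\tau^{-2}Q.
\]
Otherwise Corollary \ref{affine} would apply to the proper subspace $S^{-1/2}V$ of $E$. The pair $(y^\circ,P_V\Xi^\circ)$ generates the same $\sigma$-field as $(\sigma,P_VX^*)$. Lemma \ref{random} therefore gives $1/\|M^\circ\|=O_\PP(1)$. Hence $1/\|\hat M\|=O_\PP(1)$, and the algorithm continues with probability tending to one.

\medskip\noindent
\emph{The new direction.}
The law of $X^*$ and the weight $T^*$ are invariant under the orthogonal group of $E^\perp$. So the first column of $M^*$ lies in $E$, and its square block has the form $M_E\oplus\beta I_{E^\perp}$. Comparison with $M^\circ$ shows that $\beta=O_\PP(d^{-1/2})$. By (\ref{pert}), the selected vector $\hat u$ satisfies
\[
\|\hat M\|^2P_{E^\perp}\hat u=P_{E^\perp}\hat M\hat M^\top\hat u=\beta^2P_{E^\perp}\hat u+O_\PP(\delta).
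\]
Thus $|P_{E^\perp}\hat u|=O_\PP(\delta)$, which completes the induction.

After $k$ steps, $V=E$. At the next step, $\|\hat M\|=O_\PP(\delta+d^{-1/2})$. This is of smaller order than the threshold, so the algorithm stops with probability tending to one. Finally, $\hat S^{-1/2}$ is within $O_\PP(\delta)$ of $S^{-1/2}$, which maps $E$ onto itself.\hfill$\Box$

\subsection*{Proof of Theorem \ref{dens}}

\emph{Reduction to a convergent sequence.}
For 2/ and 3/, it suffices to show that every sequence $f_d=gR_d$ in the class has a subsequence along which $\int|\hat f-f_d|\to0$ in probability. By rotation equivariance, we may place all the co-vectors in $\R^k\subset\R^d$.

By the Arzel\`a--Ascoli theorem, there is a subsequence along which the $a_i$ converge and the $\log r_i$ converge locally in $C^{2k+2}$. Then $R_d$ converges boundedly and pointwise to a continuous product $R$, and $gR$ is a density. We merge the collinear factors of $R$ and absorb the constant ones. Either $R=1$, in which case we put $E=\{0\}$, or $R$ satisfies $(H1)$ and $(H2)$ with order at most $L$. In case 3/, the last point holds because the eigenvalue condition passes to the limit.

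From now on, $E$ and $j$ refer to this limit. For 1/, we simply take $R_d=R$.

\medskip\noindent
\emph{The first $j$ steps.}
Suppose that $\|P_{\hat V}-P_V\|=o_\PP(1)$, where $V=P_E\hat V$ is a proper subspace of $E$. Under $g$, the vector $\xi=(\chi/|Z|)Z$ is standard normal and independent of $\sigma$. Moreover, $\chi/|Z|\to1$ and $y-y^\circ\to0$ in probability, where now $y^\circ=(1+\sigma^2)^{-1/2}$. Put
\[
T^\circ=\cos(\theta_0+\theta_1y^\circ+y^\circ\sigma\,\theta_2^\top P_V\xi).
\]
Then
\[
\E_g\{R_d(X)T-R(\sigma\xi)T^\circ\}^2=o_\PP(1).
\]
For continuous $R$, this is bounded convergence. For measurable $R$, we first approximate $R$ in $L^2(g)$ by a bounded continuous function of $P_Ex$, and use the fact that $X$ and $\sigma\xi$ have the same law.

By (R3), it follows that $|M_\ell-M_\ell^\circ|=o_\PP(1)$, where
\[
M_\ell^\circ=\E_g\big[R(\sigma\xi)\,T^\circ\,(I-P_V)^{\otimes\ell}\cH_\ell(\xi)\big].
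\]
This tensor lies in $E^{\otimes\ell}$ and does not depend on $d$. By Theorem \ref{unique}, in the limit model, the tensors $(I-P_V)^{\otimes\ell}\cH_\ell(X/\sigma)$, $1\le\ell\le L$, do not all have mean zero given $(\sigma,P_VX)$.

Put $\Gamma^\circ=\sum_\ell M_\ell^\circ M_\ell^{\circ\top}$. Its range lies in $E$, and Lemma \ref{random} gives $1/\|\Gamma^\circ\|=O_\PP(1)$. Lemma \ref{tensor} gives $\|\hat\Gamma-\Gamma^\circ\|=o_\PP(1)$. The selected vector is therefore at distance $o_\PP(1)$ from $E$. By induction, $\|P_{\hat V}-P_E\|=o_\PP(1)$ after $j$ steps. This proves 1/.

\medskip\noindent
\emph{The density.}
The later steps only enlarge $\hat V$, so the final space satisfies $\|P_E(I-P_{\hat V})\|=o_\PP(1)$. Since $R$ is bounded and continuous,
\[
\Delta:=\E_g|R_d(X)-R(P_{\hat V}X)|=o_\PP(1).
\]
Let $f_{\hat V}$ be the marginal of $f_d$ on $\hat V$. We have $f_{\hat V}/g_{\hat V}=\E_g[R_d(X)\mid P_{\hat V}X]$. Conditional expectation is a contraction in $L^1$, so
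\[
\int|\hat f-f_d|\le2\Delta+\int|\hat f_{\hat V}-f_{\hat V}|.
\]

In orthonormal coordinates $v\in\R^k$ on $\hat V$, the marginal $g_{\hat V}$ is the member $g_k$ of the family in dimension $k$. The density $f_{\hat V}$ is within $\Delta$, in $L^1$, of the compact set $\{v\mapsto g_k(v)R(Av):A\in\R^{k\times k},\ \|A\|\le1\}$. Averaging over cubes is a contraction in $L^1$, and it tends to the identity uniformly on compact sets. The bias of the histogram is therefore $o_\PP(1)$.

On the $O(\rho^k\sqrt n)$ cubes that meet a ball of radius $\rho\ge1$, the expected stochastic error is $O(\rho^{k/2}n^{-1/4})$, by the Cauchy--Schwarz inequality. On the other cubes it is at most $C\int_{|v|>\rho}g_k$. We let $n$, and then $\rho$, tend to infinity.\hfill$\Box$

\subsection*{Proof of Theorem \ref{lower}}

We begin with the standard low-degree computation.

\begin{lemma}\label{low}
Let $R$ be a bounded positive function on $\R^j$. Suppose that, for standard normal $Z\in\R^j$, we have $\E[\{R(\sigma Z)-1\}p(Z)]=0$ for all $\sigma\in\supp\mu$ and all polynomials $p$ of degree less than $L$. Then the model $gR$ is hidden up to $d^{L/2}$.
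\end{lemma}

\begin{proof}
Let $U$ and $U'$ be independent uniform orthonormal $d\times j$ frames, and put $\varphi_U(x)=R(U^\top x)-1$. The likelihood ratio is
\[
\frac{d\PP_1}{d\PP_0}=\sum_{J\subset\{1,\dots,n\}}\E_U\prod_{i\in J}\varphi_U(X_i).
\]
Its terms are orthogonal under $\PP_0$. Those with more than $D$ indices are orthogonal to every statistic $W$ of degree $D$. By the Cauchy--Schwarz inequality,
\[
\frac{(\E_1W-\E_0W)^2}{\operatorname{Var}_0W}\le\sum_{1\le t\le D}\binom nt\,\E_{U,U'}\big(\E_g[\varphi_U\varphi_{U'}]\big)^t.
\]

Given $\sigma$, expand $R(\sigma z)-1=\sum_{\ell\ge L}\langle B_\ell,\cH_\ell(z)\rangle$, where $\sum|B_\ell|^2\le C$. The conditional expectation of $\varphi_U\varphi_{U'}$ is $\sum_{\ell\ge L}\langle B_\ell,(U^\top U')^{\otimes\ell}B_\ell\rangle$. Its absolute value is at most $C\|U^\top U'\|^L$.

Each entry of $U^\top U'$ is distributed as a coordinate of a uniform unit vector. Hence $\E\|U^\top U'\|^q\le(Cq/d)^{q/2}$ for $q\ge1$. The sum above is therefore at most $\sum_{t\ge1}\{Cn(D/d)^{L/2}\}^t$. For $n\le d^{L/2-\e}$ and $D\le d^{\e/L}$, this is $O(d^{-\e/2})$.
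\end{proof}

\noindent\emph{Proof of 1/.}
We construct a product of $k$ ridge functions on $\R^2$ that matches the Gaussian moments of order less than $k$ at every scale.

Let $\mathcal W_j$ be the Banach algebra of real functions $G(x)=\int e^{\mathrm i\omega^\top x}d\nu(\omega)$ on $\R^j$, with norm $\int e^{|\omega|}d|\nu|(\omega)$. For a unit vector $a$, the map $u\mapsto u(a^\top\cdot)$ is an isometry from $\mathcal W_1$ into $\mathcal W_2$. Define
\[
\cS G(t)=\int\cos(|\omega|t)\,d\nu(\omega).
\]
The operator $\cS$ has norm at most one from $\mathcal W_2$ to the even functions of $\mathcal W_1$. It sends $u(a^\top\cdot)$ to the even part of $u$. For every $\sigma$,
\begin{equation}\label{transm}
\E\,G(\sigma Z)=\int e^{-\sigma^2|\omega|^2/2}d\nu(\omega)=\E\,(\cS G)(\sigma Z_1).
\end{equation}

Put $a_i=(\cos(\pi i/k),\sin(\pi i/k))$. Let $\alpha(t)=\cos t$ if $k$ is even, and $\alpha(t)=\sin t$ if $k$ is odd. For $\epsilon>0$ and an even function $b\in\mathcal W_1$, put
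\[
r_i=1+(-1)^i\epsilon\alpha+b,\qquad R(x)=\prod_{i=1}^kr_i(a_i^\top x).
\]
Let $N(b)$ be the sum of the products of at least two distinct $r_i(a_i^\top x)-1$. In $\cS R$, the terms that are linear in $\alpha$ and lie outside $N(b)$ disappear. They cancel when $k$ is even, and they are odd when $k$ is odd. Hence
\[
\cS R=1+kb+\cS N(b).
\]

On the ball of radius $\epsilon$, the map $b\mapsto-\cS N(b)/k$ has values of norm at most $C\epsilon^2$ and Lipschitz constant at most $C\epsilon$. For small $\epsilon$, it has a fixed point $b$, of norm $O(\epsilon^2)$. For this $b$ we have $\cS R=1$. By (\ref{transm}), $\int(R-1)e^{-z|x|^2}dx=0$ for all $z>0$. Differentiating in $z$, we obtain
\begin{equation}\label{radial}
\E[\{R(\sigma Z)-1\}|Z|^{2q}]=0\qquad(\sigma>0,\ q=0,1,\dots).
\end{equation}

Since $a_{i+k}=-a_i$, the function $r_i(a_i^\top x)$ has period $k$ in $i$. The rotation through $2\pi/k$ shifts the directions by two places, so it leaves $R$ invariant. The average of a polynomial of degree less than $k$ over the powers of this rotation is a polynomial in $|x|^2$. Thus (\ref{radial}) gives the hypothesis of Lemma \ref{low}, with $L=k$.

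In $\mathcal W_2$ we have $R-1=\epsilon\sum_i(-1)^i\alpha(a_i^\top\cdot)+O(\epsilon^2)$. The frequencies $\pm a_i$ are distinct, so $R\neq1$ for small $\epsilon$. The factors are analytic, and each derivative of $r_i-1$, including that of order zero, is uniformly $O(\epsilon)$. Therefore $gR\in\cF_k(K)$ for small $\epsilon$.

\medskip\noindent\emph{Proof of 2/.}
If $(M)$ fails, the numbers $1/(2\sigma^2)$, $\sigma\in\supp\mu$, form a finite or countable set $\{z_q\}$ with $\sum\min(z_q,1/z_q)<\infty$. On the right half-plane, put
\[
B(z)=\prod_{z_q\le1}\frac{z-z_q}{z+z_q}\prod_{z_q>1}\frac{z_q-z}{z_q+z},\qquad F(z)=e^{-\sqrt z-1/\sqrt z}\,B(z)^L.
\]
For real $\omega\ne0$, we have $|B(\mathrm i\omega)|=1$. Up to sign, the derivative of its argument is $\sum2z_q/(z_q^2+\omega^2)$. The $\nu$th derivative of this sum is at most $C_\nu|\omega|^{-\nu}(1+\omega^{-2})$ in absolute value. It follows that $\omega\mapsto F(\mathrm i\omega)$ is a Schwartz function.

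Moreover, $|F(z)|\le e^{-\sqrt{|z|/2}}$, and $F$ is real on the real axis. By the Paley--Wiener theorem, $F$ is the Laplace transform of a real Schwartz function $v\neq0$ supported in $[0,\infty)$.

The function $u(t)=|t|\,v(t^2)$ is then an even Schwartz function, and $\int u(t)e^{-zt^2}dt=F(z)$. Since $F$ vanishes to order $L$ at every $z_q$,
\[
\int u(t)\,t^\nu e^{-z_qt^2}dt=0\qquad(0\le\nu<L).
\]
For small $\epsilon$, the factor $r=1+\epsilon u$ defines a density $f\neq g$ in $\cF_1(K)$, and Lemma \ref{low} applies.\hfill$\Box$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V., M\"uller, K.-R. (2006). In search of non-Gaussian components of a high-dimensional distribution. \emph{J. Mach. Learn. Res.} 7, 247--282.

Boucheron, S., Lugosi, G., Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

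Brennan, M., Bresler, G., Hopkins, S., Li, J., Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. \emph{Proc. COLT}.

Cornacchia, E., Mikulincer, D., Mossel, E. (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. \emph{Proc. COLT}.

Damian, A., Lee, J. D., Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

Damian, A., Pillaud-Vivien, L., Lee, J. D., Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Diakonikolas, I., Iakovidis, G., Kane, D. M., Zarifis, N. (2025). Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.

Diakonikolas, I., Kane, D. M., Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proc. FOCS}.

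Dudeja, R., Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. \emph{Ann. Statist.} 52.

Friedman, J. H., Stuetzle, W., Schroeder, A. (1984). Projection pursuit density estimation. \emph{J. Amer. Statist. Assoc.} 79, 599--608.

Goyal, N., Shetty, A. (2019). Non-Gaussian component analysis using entropy methods. \emph{Proc. STOC}.

Huber, P. J. (1985). Projection pursuit. \emph{Ann. Statist.} 13, 435--475.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Joshi, N., Koubbi, H., Misiakiewicz, T., Srebro, N. (2025). Learning single-index models via harmonic decomposition. arXiv:2506.09887.

Kunisky, D., Wein, A. S., Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Latourelle-Vigeant, H., Misiakiewicz, T. (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.

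Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. \emph{Ann. of Math.} 39, 811--841.

Tan, Y. S., Vershynin, R. (2018). Polynomial time and sample complexity for non-Gaussian component analysis: spectral methods. \emph{Proc. COLT}.

Touboul, J. (2009). Projection pursuit through $\Phi$-divergence minimisation. arXiv:0912.2883.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In \emph{High Dimensional Probability VII}, Birkh\"auser, 173--202.

Tyler, D. E., Critchley, F., D\"umbgen, L., Oja, H. (2009). Invariant co-ordinate selection. \emph{J. R. Stat. Soc. B} 71, 549--592.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 768--774.

\endgroup
\end{document}
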